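\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\def\PP{{\cal P}}
\def\sN{{\cal N}}
\def\sM{{\cal M}}
\def\Pr{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\let\hat\widehat
\let\tilde\widetilde
\newcommand{\head}[1]{\medskip\noindent{\sf #1}\ }
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{Recentered correlation-sharing: optimal power and sharp sample sizes for detection of differential gene expression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tibshirani and Wasserman argued that sharing scores between correlated genes improves power when the non-null genes have pairwise residual correlation at least $\delta$ and the sample size is a large multiple of $\log m$, where $m$ is the number of genes. We determine the largest possible improvement in their model, and attain it with a recentered version of their statistic. With $s$ non-null genes of effect size at least $b$, the critical sample size falls from $2\log(m/s)/b^2$ to $2\log(m/s)/\{b^2-\log(1-\delta)\}$, and we obtain the exact limiting power at this boundary. We also find the sharp constant for listing all the non-null genes without error. It has two branches, and on one of them equal correlations are not least favorable. A variant controls the false discovery rate under every correlation matrix and keeps the optimal power when $s\ge m^{1/2+\epsilon}$.
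\end{abstract}

\section{Introduction}

Suppose that $m$ genes are measured on $n$ samples, and that about $s$ of them are differentially expressed, with standardized effects at least $b$. The usual analysis thresholds one statistic $T_i$ per gene. Tibshirani and Wasserman (2006) noted that non-null genes often share a pathway, so that their residuals are correlated. They proposed to replace $T_i$ by its largest average $U_i$ over a correlation neighborhood of gene $i$.

Their asymptotic result assumes that $n>C\log m$ for an unspecified large $C$, that any two non-null genes have correlation at least $\delta$, and that the null genes are uncorrelated or weakly correlated. It says that $U_i$ behaves like $T_i$ at a null gene, and that at a non-null gene $U_i$ is, up to $o(1)$, at least an oracle statistic built from the true correlations. The step from there to power is a heuristic comparison of noncentrality parameters. This leaves open how much power can be gained and how many samples are needed.

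We answer both questions, over the whole class of correlation matrices with non-null correlations at least $\delta$ and uncorrelated nulls. Put $L=\log(m/s)$. Theorem 1 shows that the best power attainable with a vanishing false discovery rate (FDR) is
\begin{equation}\label{eq:zeta}
\Phi(\zeta_m)+o(1),\qquad
\zeta_m=\frac{\frac n2\{b^2-\log(1-\delta)\}-L}{\sqrt{n(b^2+\delta)}} .
\end{equation}
Theorem 2 gives the sharp constant $c_*$ such that $c_*\log m$ samples allow the non-null genes to be listed without error. One statistic, which uses no knowledge of $s$, $b$, $\delta$ or the correlation matrix, attains both limits. Theorem 3 treats correlated null genes, and there $n>C\log m$ is weakened to $n\ge CL$.

The statistic differs from $U_i$ in that the center of a neighborhood is fitted to the data. Some change is necessary: Proposition 1 shows that, with equal effects, $U_i$ needs as many samples as $T_i$ to first order. As an example, take $b=0.75$ and $\delta=0.8$. Thresholding $T_i$ or $U_i$ needs about $3.56L$ samples. The new statistic needs about $0.92L$, and no method can do with fewer.

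For independent genes, the exact testing risk is due to Abraham, Castillo and Roquain (2024), and (\ref{eq:zeta}) formally reduces to their formula at $\delta=0$. For exact recovery from marginal statistics see Butucea et al.\ (2018) and Gao and Stoev (2020). Zuber and Strimmer (2009) and Hall and Jin (2010) use correlation to transform the noise, and Kotekal and Gao (2021) and Ghosh and Chakrabarti (2026) study known factor covariances. In those papers correlation is not itself evidence that a gene is non-null. The closest model is the clique model of Arias-Castro, Bubeck and Lugosi (2015), which is ours with zero means. They give rates for detecting that a correlated set exists, and we borrow their device of conditioning on a common factor in the lower bounds. A Kullback--Leibler condition and a Chernoff condition, as in Theorem 2, also appear together in the hidden community problem of Hajek, Wu and Xu (2017), which has conditionally independent entries with known laws. The difficulty here is that the dependence among the non-null genes is unknown and otherwise arbitrary, and there are only $O(\log m)$ samples.

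Section \ref{sec.def} defines the statistic. Section \ref{sec.res} shows that the assumption on residual correlation forces a hidden factor. Section \ref{sec.theory} contains the theorems and their proofs, and Section \ref{sec.other} discusses computation and limitations.

\section{Correlation sharing}\label{sec.def}

We use the one-sample, one-sided model of Tibshirani and Wasserman's asymptotic analysis, with the common variance known and scaled to one. The $n\ge3$ samples are independent $N(\beta,\Sigma)$ vectors in $\R^m$, where $\Sigma=(\rho(i,j))$ is a correlation matrix, possibly singular. The non-null genes are $\PP=\{i:\beta_i>0\}$ and the null genes are $\sN=\{i:\beta_i=0\}$.

Let $T_i$ be the mean of gene $i$ and $Z_i=\sqrt n\,T_i$. Let $Y_i\in\R^d$, $d=n-1$, be its residual vector, written in a fixed orthonormal basis. Then $Y=(Y_i)$ is independent of $Z=(Z_i)$. Write $x_i=(Y_i,Z_i)$ and $\xi_i=Z_i-\sqrt n\beta_i$. A null $x_i$ has law $P_0=N(0,I_n)$. The sample correlation $\hat\rho(i,j)$ is the cosine of the angle between $Y_i$ and $Y_j$. With $C_\rho(i)=\{j:\hat\rho(i,j)\ge\rho\}$, the original statistic is
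\[
U_i=\max_{\rho:\ |C_\rho(i)|\le K}\ {\rm ave}_{j\in C_\rho(i)}T_j ,
\]
where the neighborhood $\{i\}$ is always allowed.

For a center $\theta\in\R^d$ and numbers $0<\tau<1$, $\nu\ge0$, define the score $\Lambda_{\tau,\nu}(\theta;y,z)=\Lambda^Y_\tau(\theta;y)+\Lambda^Z_{\tau,\nu}(z)$ by
\[
\Lambda^Y_\tau(\theta;y)=\frac{|y|^2}2-\frac{|y-\theta|^2}{2\tau}-\frac d2\log\tau,\qquad
\Lambda^Z_{\tau,\nu}(z)=\nu\min\Big\{z,\frac{\nu}{1-\tau}\Big\}-\frac{\nu^2}2 .
\]
Apart from the truncation, $e^\Lambda$ is a likelihood ratio with respect to $P_0$. Hence $\int e^\Lambda dP_0\le1$. For $w=(\tau,\nu,t)$ let
\[
A_w(\theta)=\{x:\Lambda_{\tau,\nu}(\theta;x)\ge t\},\qquad\mbox{so that}\quad P_0(A_w(\theta))\le e^{-t}.
\]
This is a correlation neighborhood of the pseudo-gene $\theta$, with a cutoff that is relaxed for genes with large $Z_i$. We let $\tau$ range over the grid $\{1/n,\dots,d/n\}$ and $\nu,t$ over the positive integers. The weights $\pi(w)=1/\{d\,\nu(\nu+1)\,t(t+1)\}$ sum to one.

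Split the genes into two halves by independent fair coins. To score gene $i$, use the half that does not contain $i$ as the training half. Choose $\hat\theta_w$, as a measurable function of the training genes, to maximize the number of them in $A_w(\theta)$. Let $C_w$ be the set of training genes in $A_w(\hat\theta_w)$. The \emph{recentered correlation-shared statistic} is
\begin{equation}\label{eq:E}
E_i=\frac12\sum_w\pi(w)\Big[\exp\Lambda_{\tau,\nu}(\hat\theta_w;x_i)+{\rm ave}_{j\in C_w}\exp\Lambda_{\tau,\nu}(\sqrt{1-\tau}\,Y_j;x_i)\Big],
\end{equation}
where an empty average is zero. The first term compares gene $i$ with the fitted center, and the second compares it with each member of the fitted neighborhood. Evaluating a fitted likelihood ratio on held-out data follows Wasserman, Ramdas and Balakrishnan (2020).

We consider two gene lists. Let $\hat k$ be the largest $k$ such that at least $k$ genes have $E_i\ge m/(\alpha k)$, and put
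\[
S_\alpha=\{i:E_i\ge m/(\alpha\hat k)\},\qquad S_\alpha^*=\{i:E_i\ge m/\alpha\}.
\]
If there is no such $k$, then $S_\alpha$ is empty. The first list is the e-BH procedure of Wang and Ramdas (2022). For any list $S$, let ${\rm FDR}=\E\{|S\cap\sN|/\max(|S|,1)\}$, let the power be $\E|S\cap\PP|/|\PP|$, and let FNR be one minus the power.

\section{Residual correlation among non-null and null genes}\label{sec.res}

Fix $0<\delta<1$. We keep the labels of Tibshirani and Wasserman.

\head{Assumption (A2):} $\rho(i,j)\ge\delta$ for $i,j\in\PP$, and $\rho(i,j)=0$ for $i\in\sN$, $j\ne i$.

\head{Assumption (A2$'$):} $\rho(i,j)\ge\delta$ for $i,j\in\PP$, and $\rho(i,j)\le\Delta$ for $i\in\sN$, $j\ne i$, where $0\le\Delta<\delta$ is fixed.

\medskip
Let $\sM$ be the set of $(\beta,\Sigma)$ that satisfy (A2) and have $s\le|\PP|\le2s$ and $\beta_i\ge b$ on $\PP$. Define $\sM'$ in the same way with (A2$'$).

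Choose unit vectors $v_i\in\R^{|\PP|}$ with $\langle v_i,v_j\rangle=\rho(i,j)$. We may write $(Y_i,\xi_i)=Gv_i$ for $i\in\PP$, where $G$ is an $n\times|\PP|$ standard Gaussian matrix. The next lemma is a spherical form of Jung's covering theorem.

\head{LEMMA 1.} Under (A2) there is a vector $\bar F=(F,F_0)\sim N(0,I_n)$, with $F\in\R^d$, such that for every $i\in\PP$
\[
(Y_i,\xi_i)=a_i\bar F+\sqrt{1-a_i^2}\,\bar W_i,\qquad \sqrt\delta\le a_i\le1 ,
\]
where $\bar W_i=(W_i,W_{i0})\sim N(0,I_n)$ is independent of $\bar F$. The $\bar W_i$ may depend on one another.

\head{PROOF of Lemma 1.} Let $p$ be the point of least norm in the convex hull of the $v_i$. All inner products of the $v_i$ are at least $\delta$, so $|p|^2\ge\delta$. Minimality gives $\langle v_i-p,p\rangle\ge0$, so $a_i=\langle v_i,p/|p|\rangle\ge|p|$. Take $\bar F=Gp/|p|$. \done

\head{LEMMA 2.} (a) If $\sum_{i\in\sN}\E E_i\le m$, then $S_\alpha$ has FDR at most $\alpha$, and $\Pr(S^*_\alpha\cap\sN\ne\emptyset)\le\alpha$. The condition holds for (\ref{eq:E}) under (A2).

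(b) If $k$ non-null genes have $E_i\ge mL/(\alpha s)$, then $|S_\alpha\cap\PP|\ge k-s/L$.

\head{PROOF of Lemma 2.} The false discovery proportion of $S_\alpha$ and the count $|S^*_\alpha\cap\sN|$ are both at most $(\alpha/m)\sum_{i\in\sN}E_i$. Under (A2) a null gene is independent of its training half, so $\E E_i\le\sum_w\pi(w)=1$. For (b), if $k\ge s/L$, then these $k$ genes have $E_i\ge m/(\alpha k)$ and are all called. \done

\section{Asymptotic Analysis}\label{sec.theory}

Limits are taken as $m\to\infty$. Unless stated otherwise, $n,s,b,\alpha$ may depend on $m$. Error terms are uniform over the parameter class and over $i\in\PP$. Put
\[
\mu=\sqrt n\,b,\quad I_\delta=-\tfrac12\log(1-\delta),\quad D=nI_\delta+\mu^2/2,\quad V=n\delta+\mu^2 .
\]
Then $\zeta_m=(D-L)/\sqrt V$ and $D\asymp V$.

\head{THEOREM 1.} Suppose that $L\to\infty$ and $n\log m=o(s)$. If $\log(1/\alpha)=o(\sqrt L)$, then, uniformly over $\sM$, the list $S_\alpha$ has FDR at most $\alpha$ and power at least $\Phi(\zeta_m)-o(1)$. Moreover, with the infimum taken over all gene lists,
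\[
\inf_S\ \sup_{\sM}\ ({\rm FDR}+{\rm FNR})=1-\Phi(\zeta_m)+o(1).
\]

The theorem allows $n=o(\log m)$. For lists without any error, define
\begin{gather*}
\psi(\lambda)=\frac12\log(1-\lambda\delta)-\frac\lambda2\log(1-\delta)+\frac{\lambda(1-\lambda)(b^2+\delta)}{2(1-\lambda\delta)},\\
c_1=\frac{2}{b^2-\log(1-\delta^2)},\qquad
c_2=\inf_{0<\lambda<1}\frac{\lambda+(1-\lambda)\gamma}{\psi(\lambda)},\qquad c_*=\max(c_1,c_2).
\end{gather*}

\head{THEOREM 2.} Let $b>0$ be fixed, $\log s/\log m\to\gamma\in(0,1)$ and $n/\log m\to c\in(0,\infty)$.

(a) If $c>c_*$, $\alpha\to0$ and $\log(1/\alpha)=o(\log m)$, then $\inf_{\sM}\Pr(S_\alpha^*=\PP)\to1$.

(b) If $c<c_*$, then $\inf_{\sM}\Pr(S=\PP)\to0$ for every list $S$.

\medskip
Both branches occur. As $\delta\to0$ we have $c_1\to2/b^2$, while $c_2$ tends to the classical constant $2(1+\sqrt\gamma)^2/b^2$. As $\gamma\to0$, $c_2$ tends to $1/\psi'(0)=2/\{b^2-\log(1-\delta)\}$, which is less than $c_1$.

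\subsection{The Oracle Statistic}

The oracle knows the factor $F$ of Lemma 1 and uses a multiple of it as the center. We bound its score first at a typical non-null gene and then at the worst one.

\head{LEMMA 3.} Let $\tau$ be a grid point nearest to $1-\delta$ and let $\nu=\lceil\mu\rceil$. For $i\in\PP$,
\[
\Lambda^Y_\tau(\sqrt\delta F;Y_i)\ge nI_\delta+Q_i-O_P(1),\qquad
\Lambda^Z_{\tau,\nu}(Z_i)\ge\mu^2/2+\mu\xi_i-O_P(1),
\]
where $Q_i=(|\sqrt\delta F+\sqrt{1-\delta}\,W_i|^2-|W_i|^2)/2$. If $V\to\infty$, then $(Q_i+\mu\xi_i)/\sqrt V$ converges in law to $N(0,1)$.

\head{PROOF of Lemma 3.} We have $|\tau-(1-\delta)|\le1/n$ and $\tau\ge(1-\delta)/2$. So replacing $\tau$ by $1-\delta$ changes $\Lambda^Y$ by $O_P(1)$. After this replacement $\Lambda^Y$ is a sum of $d$ i.i.d.\ quadratic polynomials in the coordinates of $(F,W_i)$. It equals $dI_\delta+Q_i$ when $a_i=\sqrt\delta$.

Put $h=a_i-\sqrt\delta\in[0,1]$ and $u=\sqrt\delta/(1-\delta)$. Passing from $\sqrt\delta$ to $a_i$ changes the coefficients of each polynomial by $O(h)$ and raises its mean by exactly $uh$. The total change is therefore $h(ud+\sqrt d\,R)$ with $\E R^2=O(1)$. This is at least $-R^2/(4u)$, which proves the first bound.

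Next, $Z_i\ge\mu+\xi_i$ and $\nu/(1-\tau)\ge\mu+\tau\nu$. Hence
\[
\Lambda^Z\ge\nu(\mu+\xi_i)-\nu^2/2-\nu(\xi_i-\tau\nu)_+\ge\mu^2/2+\mu\xi_i-1/2-|\xi_i|-\xi_i^2/(4\tau).
\]
Finally, $Q_i$ is independent of $\xi_i\sim N(0,1)$, and it is a sum of $d$ copies of a fixed variable with mean zero and variance $\delta$. The central limit theorem gives the last claim. \done

\head{LEMMA 4.} In the setting of Theorem 2, let $c>c_2$. There are $\eta>0$ and grid values $\tau,\nu$, with $\tau$ converging in $(0,1)$ and $\nu=O(\sqrt n)$, such that with probability tending to one
\[
\max_\theta\min_{i\in\PP}\Lambda_{\tau,\nu}(\theta;x_i)\ge(1+3\eta)\log m .
\]

\head{PROOF of Lemma 4.} Choose $\lambda\in(0,1)$ and $\eta>0$ with $c\psi(\lambda)>\lambda(1+4\eta)+(1-\lambda)\gamma$. Ignoring the grid for the moment, set
\[
\tau=\frac{1-\delta}{1-\lambda\delta},\qquad\nu=\frac{(1-\tau)\mu}\delta,\qquad\theta=\frac{(1-\tau)F}{\sqrt\delta},\qquad q=\frac\lambda{1-\lambda}.
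\]
Completing the square, with $u=\lambda\delta/\{2(1-\delta)\}$,
\[
-q\Lambda^Y_\tau(\theta;Y_i)=u\,|Y_i-F/\sqrt\delta|^2-\frac{\lambda|F|^2}{2(1-\lambda\delta)}+\frac{qd}2\log\tau .
\]
Also,
\[
\E\big[e^{u|Y_i-F/\sqrt\delta|^2}\,\big|\,\bar F\big]=\{1-2u(1-a_i^2)\}^{-d/2}\exp\Big\{\frac{u(\delta^{-1/2}-a_i)^2|F|^2}{1-2u(1-a_i^2)}\Big\}.
\]
This decreases in $a_i\in[\sqrt\delta,1]$. Evaluating it at $a_i=\sqrt\delta$ gives
\[
\log\E[e^{-q\Lambda^Y}|\bar F]\le-\frac{\lambda\delta|F|^2}{2(1-\lambda\delta)}-\frac d{1-\lambda}\Big\{\frac12\log(1-\lambda\delta)-\frac\lambda2\log(1-\delta)\Big\}.
\]

Given $\bar F$, the variable $Z_i$ is independent of $Y_i$, with mean at least $\mu-|F_0|$ and variance at most $1-\delta$. The truncation level is $\mu/\delta\ge\mu$, so $e^{-q\Lambda^Z}\le e^{q\nu^2/2}(e^{-q\nu Z_i}+e^{-q\nu\mu})$. Since $\nu\{1+q(1-\delta)\}=\mu$, this gives
\[
\E[e^{-q\Lambda^Z}|\bar F]\le2\exp\Big\{q\nu|F_0|-\frac{\lambda\mu^2}{2(1-\lambda\delta)}\Big\}.
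\]

With probability tending to one, $|F|^2=n+o(n)$ and $F_0=o(\sqrt n)$. On that event $\E[e^{-q\Lambda}|\bar F]\le\exp\{-n\psi(\lambda)/(1-\lambda)+o(n)\}$. By Markov's inequality, the conditional probability that some non-null gene scores below $(1+4\eta)\log m$ is at most
\[
2s\exp\Big\{\frac{\lambda(1+4\eta)\log m-n\psi(\lambda)}{1-\lambda}+o(n)\Big\}\to0 .
\]
Finally, $\max_{i\in\PP}|Gv_i|=O_P(\sqrt n)$ because $\log s=O(n)$. Rounding $\tau$ and $\nu$ to the grid therefore changes all the scores by $O_P(\sqrt n)$, uniformly. \done

\subsection{Relationship Between $E_i$ and the Oracle}

Let $N_0(A)$ be the number of null genes in a set $A$, and let $e(A)$ be the number of non-null genes outside $A$. Let $e'(A)$ be the number of the latter that lie in a given half. Put $M=\lceil C_0n\log m\rceil$, with $C_0$ a large absolute constant.

\head{LEMMA 5.} Assume (A2) and fix $\tau,\nu$, which may depend on $m$. With probability tending to one, the following hold for both halves, all $\theta$ and $t$, and $A=A_w(\theta)$:
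\begin{gather}
\big|N_0(A)-|\sN|P_0(A)\big|\le\sqrt{Mme^{-t}}+M,\qquad N_0(A)\le2me^{-t}+2M,\label{eq:null}\\
|e'(A)-e(A)/2|\le\sqrt{Me(A)},\label{eq:half}\\
e'(A_w(\hat\theta_w))\le e'(A)+2me^{-t}+2M.\label{eq:fit}
\end{gather}
In (\ref{eq:fit}), $w$ is a grid point and $e'$ refers to the training half.

\head{PROOF of Lemma 5.} As functions of $x$, the differences $\Lambda_{\tau,\nu}(\theta;x)-t$ lie in a vector space of dimension at most $n+1$. The sets $A$ therefore have VC dimension at most $n+1$, and they pick out at most $\Pi(k)=(k+1)^{n+1}$ subsets of any $k$ points.

We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi 2005, Theorem 5.1). Let $P_k$ be the empirical law of $k$ independent draws from $P$, and let $r=4\{\log\Pi(2k)+\log(4/\epsilon)\}/k$. With probability at least $1-2\epsilon$, for all $A$,
\[
P(A)-P_k(A)\le\sqrt{rP(A)},\qquad P_k(A)-P(A)\le\sqrt{rP_k(A)}.
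\]
Apply this to the null genes with $\epsilon=1/m$. Solving the second inequality for $P_k(A)$ gives (\ref{eq:null}).

Given the data, $e'(A)$ is binomial with parameters $e(A)$ and $1/2$. By Hoeffding's inequality, (\ref{eq:half}) fails for some $A$ with probability at most $2\Pi(m)e^{-2M}\to0$. Lastly, $A_w(\hat\theta_w)$ contains at least as many training genes as $A$ does, and by (\ref{eq:null}) at most $2me^{-t}+2M$ of them are null. This gives (\ref{eq:fit}). \done

\head{PROOF of Theorem 1, upper bound.} Lemma 2 gives the FDR. For the power we may pass to a subsequence along which $\zeta_m$ is bounded below. Then $L=O(V)$, so $V\to\infty$.

Take $\tau,\nu$ from Lemma 3 and $t=\lceil L+\log(1/\alpha)+10\log V\rceil$. Then $t=L+o(\sqrt V)$ and $me^{-t}+M=o(s)$. Since $n=O(V)$, $\nu=O(\sqrt V)$ and $t=O(V)$, we also have $\pi(w)e^t/2\ge mL/(\alpha s)$ for large $m$.

Let $A^*=A_w(\sqrt\delta F)$. By Lemma 3, $\E e(A^*)/|\PP|\le1-\Phi(\zeta_m)+o(1)$. By (\ref{eq:half}) and (\ref{eq:fit}), each half has at most $e(A^*)/2+o(s)$ non-null genes outside the neighborhood fitted on the other half, with probability tending to one. Every other non-null gene has $E_i\ge\pi(w)e^t/2$. Lemma 2(b) now gives the power. Taking $\alpha=1/L$ bounds the minimax risk from above. \done

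Theorem 2 needs more. The fitted neighborhood may miss a multiple of $M$ genes, and these could be the genes with the most atypical data. We will show that the badly scored genes lie in a small \emph{nonrandom} set. Genes in such a set have typical data, and the second term of (\ref{eq:E}) finds them.

\head{LEMMA 6.} Let $B(G)$ and $B'(G)$ be subsets of a finite set, depending measurably on a standard Gaussian vector $G$. Suppose that $|B'(G)|\le k$ always, and that $B(G)\subset B'(G')$ whenever $\|G-G'\|\le r$. Then $\bar B=\{i:\Pr(i\in B'(G))>1/2\}$ satisfies
\[
|\bar B|\le2k,\qquad\Pr(B(G)\not\subset\bar B)\le ke^{-r^2/2}.
\]

\head{PROOF of Lemma 6.} Let $p_i=\Pr(i\in B'(G))$. Then $\sum_ip_i\le k$, which bounds $|\bar B|$. The Gaussian isoperimetric inequality (Borell 1975) says that the $r$-neighborhood of a set of probability $\Phi(u)$ has probability at least $\Phi(u+r)$. Hence $\Pr(i\in B(G))\le\Phi(\Phi^{-1}(p_i)-r)$. For $u\le0$ we have $\Phi(u-r)\le e^{-r^2/2}\Phi(u)$, by comparing densities. Now sum over $i\notin\bar B$. \done

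\head{PROOF of Theorem 2(a).} By Lemma 2, it suffices to show that every non-null gene has $E_i\ge m/\alpha$, with probability tending to one. Take $\tau,\nu,\eta$ from Lemma 4, reducing $\eta$ so that $c/c_1>1+2\eta$.

\emph{Step 1: trimmed optima.} Write $\Lambda=\Lambda_{\tau,\nu}$. Let $h_k(\theta;G)$ be the $(k+1)$st smallest of the scores $\Lambda(\theta;x_i)$, $i\in\PP$, and let $H_k(G)=\max_\theta h_k(\theta;G)$. Let $\Omega$ be the event that $H_0\ge(1+3\eta)\log m$ and $\max_{i\in\PP}|Gv_i|\le C_1\sqrt n$. For a large constant $C_1$, $\Pr(\Omega)\to1$.

Below, $\|\cdot\|$ is the Frobenius norm, $\epsilon\in(0,1)$ is a small constant, and $C$ denotes constants that do not depend on $\epsilon$. Consider matrices within distance $\sqrt n$ of $\Omega$. Because of the truncation in $\Lambda^Z$,
\[
\big|\Lambda(\theta;x_i)+|\theta|^2/(2\tau)\big|\le Cn+C\sqrt n\,|\theta|\qquad(i\in\PP).
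\]
It follows that $|H_k|\le Cn$, and that $|\theta|\le C\sqrt n$ whenever $h_l(\theta)\ge H_k-1$ for some $k,l$. On this ball each score is $C\sqrt n$-Lipschitz in $\theta$ and in $G$.

Call $k$ \emph{stable} at $G$ if $H_{25k}(G)\le H_k(G)+\epsilon^2n$. Since $H_k$ is nondecreasing in $k$ and $|H_k|\le Cn$, every $G\in\Omega$ has a stable $k$ in
\[
{\cal K}=\{25^jM:\ 0\le j\le C/\epsilon^2\}.
\]
This set has a bounded number of elements, each $O(\log^2m)$ and so much smaller than $s$.

\emph{Step 2: the badly scored genes lie in a nonrandom set.} Fix $k\in{\cal K}$. Suppose that $G\in\Omega$ and $k$ is stable at $G$. Let $B_k(G)$ consist of the $i\in\PP$ for which some $\theta$ satisfies
\begin{equation}\label{eq:bad}
h_{24k}(\theta;G)\ge H_k(G)-1,\qquad\Lambda(\theta;x_i)<(1+2\eta)\log m .
\end{equation}
For all other $G$, let $B_k(G)$ be empty. For every $G$, let $B_k'(G)$ consist of the $i\in\PP$ with $\Lambda(\theta;x_i)<H_k(G)$ at every maximizer $\theta$ of $h_k(\cdot;G)$. Then $|B'_k(G)|\le k$. Membership in either set is a semialgebraic condition on $G$, hence measurable.

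We claim that $B_k(G)\subset B_k'(G')$ whenever $\|G'-G\|\le\epsilon^2\sqrt n$. Let $i$ and $\theta$ satisfy (\ref{eq:bad}), and let $\theta'$ maximize $h_k(\cdot;G')$. The Lipschitz bound gives
\[
|H_k(G')-H_k(G)|\le C\epsilon^2n,\qquad h_k(\theta';G)\ge H_k(G)-C\epsilon^2n .
\]
So at $G$ all but $25k$ non-null genes score at least $H_k(G)-C\epsilon^2n$ under both $\theta$ and $\theta'$. The score is quadratic in the center:
\[
\Lambda\Big(\frac{\theta+\theta'}2;x\Big)=\frac{\Lambda(\theta;x)+\Lambda(\theta';x)}2+\frac{|\theta-\theta'|^2}{8\tau}.
\]
Hence $H_{25k}(G)\ge H_k(G)-C\epsilon^2n+|\theta-\theta'|^2/8$, and stability gives $|\theta-\theta'|\le C\epsilon\sqrt n$. Let $x_i'$ be the data of gene $i$ at $G'$. If $\epsilon$ is small enough, then
\[
\Lambda(\theta';x_i')<(1+2\eta)\log m+C\epsilon n<(1+3\eta)\log m-C\epsilon^2n\le H_k(G').
\]
This proves the claim.

Apply Lemma 6 with $r=\epsilon^2\sqrt n$ to each $k\in{\cal K}$, noting that $ke^{-r^2/2}\to0$. We obtain a nonrandom set $\bar B\subset\PP$, of size $O(\log^2m)$, which contains all the $B_k(G)$ with probability tending to one.

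\emph{Step 3: genes outside $\bar B$.} Work on the intersection of this event, $\Omega$, and the event of Lemma 5. Choose a stable $k\in{\cal K}$ and put $w=(\tau,\nu,t)$ with $t=\lfloor H_k\rfloor\ge\log m$. Some center misses at most $k$ non-null genes at level $t$. For either training half, (\ref{eq:fit}) shows that $\hat A=A_w(\hat\theta_w)$ has $e'(\hat A)\le k+2+2M\le5k$. By (\ref{eq:half}), $e'(\hat A)\ge e(\hat A)/4-M$. Thus $e(\hat A)\le24k$, so $\hat\theta_w$ satisfies the first condition in (\ref{eq:bad}).

Consequently every $i\in\PP\setminus\bar B$ has $\Lambda(\hat\theta_w;x_i)\ge(1+2\eta)\log m$. Since $1/\pi(w)=O(n^4)$, these genes have $E_i\ge m/\alpha$.

\emph{Step 4: genes in $\bar B$.} Now let $w=(\tau,\nu,t)$, where $\tau$ is a grid point nearest to $1-\delta^2$, $\nu=\lceil\mu\rceil$ and $t=\lceil(1+\eta)\log m\rceil$. Call $(i,j)\in\PP^2$ a failure if $\Lambda_{\tau,\nu}(\sqrt{1-\tau}\,Y_j;x_i)<t$.

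The coordinates of $Y_i-\delta Y_j$ have variance $1-2\delta\rho(i,j)+\delta^2\le1-\delta^2$. By chi-squared and normal tail bounds, for each fixed $u>0$ the score is at least
\[
-\tfrac n2\log(1-\delta^2)+\tfrac12\mu^2-un=n/c_1-un,
\]
except with probability exponentially small in $n$. Since $c/c_1>1+2\eta$, each pair fails with probability at most $e^{-c_0n}$ for some $c_0>0$.

Fix $j_0\in\PP$. By Markov's inequality, with probability tending to one there are $o(s)$ failures in $(\PP\times\{j_0\})\cup(\bar B\times\PP)$. Apply (\ref{eq:fit}) with the center $\sqrt{1-\tau}\,Y_{j_0}$. It shows that $C_w$ contains all but $o(s)$ of the training non-null genes, hence at least $s/3$ of them. By (\ref{eq:null}), $C_w$ contains $O(M)$ null genes. So for each $i\in\bar B$, at least half of the terms in the average in (\ref{eq:E}) are at least $e^t$. Therefore $E_i\ge\pi(w)e^t/4\ge m/\alpha$. \done

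Only Step 4 uses $c>c_1$. If all non-null effects equal $b$ and all non-null correlations equal $\delta$, then symmetry forces $\bar B=\emptyset$. Together with the lower bound below, this shows that the threshold in that submodel is exactly $c_2$. So equal correlations are not least favorable when $c_1>c_2$.

\subsection{Lower Bounds}

Let each gene be non-null independently with probability $p=3s/(2m)$. Give the non-null genes the data
\[
x_i=(0,\mu)+\sqrt\delta\bar F+\sqrt{1-\delta}\,\bar W_i ,
\]
with independent $\bar W_i$. This prior gives $\sM$ probability tending to one, so it is enough to bound Bayes risks. We allow the list to depend on $\bar F$. Given $\bar F$ the genes are i.i.d., with null density $p_0$ and non-null density $p_1$, the density of $N((0,\mu)+\sqrt\delta\bar F,(1-\delta)I_n)$. Put $\ell_i=p_1(x_i)/p_0(x_i)$.

\head{PROOF of Theorem 1, lower bound.} Call gene $i$ hidden if $\log\ell_i\le L-2\log L$. A hidden gene has posterior probability at most $p\ell_i/(1-p)\le3/L^2$ of being non-null. So lists with $|S|\le sL$ contribute at most $3s/L$ hidden non-null genes in expectation. If $|S|>sL$ and $|\PP|\le2s$, the false discovery proportion is at least $1-2/L$. Hence the Bayes risk is at least
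\[
\Pr(\log\ell_i\le L-2\log L\mid i\in\PP)-o(1).
\]
For a non-null gene,
\[
\log\ell_i=nI_\delta+(|x_i|^2-|\bar W_i|^2)/2=D+Q_i+\mu\xi_i+O_P(1).
\]
Pass to a subsequence along which $\zeta_m$ has a limit. If the limit is finite, then $V\asymp L$, and by Lemma 3 the probability above is $1-\Phi(\zeta_m)+o(1)$. If the limit is $+\infty$, there is nothing to prove. If it is $-\infty$, then $(L-2\log L-D)/\sqrt V\to\infty$, as one sees by separating the cases $D\le L/2$ and $D>L/2$. The probability then tends to one. \done

\head{PROOF of Theorem 2(b).} First let $c<c_2$. Given $\bar F$, the Bayes list classifies each gene separately, so
\[
\Pr(S=\PP\mid\bar F)\le\Big(1-\int\min\{(1-p)p_0,\,pp_1\}\Big)^m\le\exp\Big(-\frac12\int\min\{mp_0,sp_1\}\Big).
\]
We may restrict to sequences of values of $\bar F$ with $|(0,\mu)+\sqrt\delta\bar F|^2/n\to b^2+\delta$. A Gaussian integral then gives
\[
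\int(mp_0)^\lambda(sp_1)^{1-\lambda}=m^{f(\lambda)+o(1)},\qquad f(\lambda)=\lambda+(1-\lambda)\gamma-c\psi(\lambda).
\]
Since $c<c_2$, $f$ is positive on $[0,1]$. Let $\lambda$ minimize it.

Let $R=\log\{sp_1/(mp_0)\}$, and let $\E_\lambda$ refer to the Gaussian density proportional to $p_0^\lambda p_1^{1-\lambda}$. Then
\[
\int\min\{mp_0,sp_1\}=m^{f(\lambda)+o(1)}\ \E_\lambda\min\{e^{-(1-\lambda)R},e^{\lambda R}\}.
\]
Under that density $R$ has mean $\{-f'(\lambda)+o(1)\}\log m$ and variance $O(n)$. Now $f'(\lambda)=0$ if $0<\lambda<1$, while $f'(\lambda)\ge0$ if $\lambda=0$ and $f'(\lambda)\le0$ if $\lambda=1$. In each case the last expectation is $m^{-o(1)}$. So the integral diverges and $\Pr(S=\PP)\to0$.

Next let $c<c_1$. Take $\PP=\{1,\dots,s\}\cup\{J\}$, with $J$ uniform on the other genes. Put $x_i=(0,\mu)+\bar F$ for $i\le s$, and
\[
x_J=(0,\mu)+\delta\bar F+\sqrt{1-\delta^2}\,\bar W .
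\]
These parameters lie in $\sM$. Let $\ell_j$ now be the ratio of the $N((0,\mu)+\delta\bar F,(1-\delta^2)I_n)$ density to $p_0$, evaluated at $x_j$. The law of large numbers gives $\log\ell_J=n/c_1+o_P(n)$. Choose $u\in(c/c_1,1)$, and let $\E_0$ refer to the law under which all genes $j>s$ are null. For any estimate $\hat J$,
\[
\Pr(\hat J=J)\le\Pr(\ell_J>m^u)+\frac1{m-s}\sum_{j>s}\E_0\big[\ell_j1\{\ell_j\le m^u,\hat J=j\}\big]\le o(1)+\frac{m^u}{m-s}.
\]
This tends to zero. \done

\subsection{Correlated Null Genes}

The validity of $E_i$ rests on (A2), since a block of correlated null genes could be mistaken for $\PP$. To remove this risk, we let the residuals supply only weights. The principle is that of Genovese, Roeder and Wasserman (2006) and Bourgon, Gentleman and Huber (2010). The resulting scores are compound e-values (Ignatiadis, Wang and Ramdas 2024).

Enumerate the rationals in $(0,1)$ as $r_1,r_2,\dots$, and let $\deg_k(i)=|C_{r_k}(i)|-1$. For $w=(\tau,0,t)$, the set $A_w(\theta)$ depends only on the residuals. Using all the genes, choose $\theta$ to maximize, to within one, the excess mass (M\"uller and Sawitzki 1991)
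\[
\#\{j:x_j\in A_w(\theta)\}-mP_0(A_w(\theta)).
\]
Let $C_{\tau,t}$ be the set of genes in the chosen neighborhood. With $0/0=0$, define
\begin{gather*}
\omega_i=\frac m2\sum_{k\ge1}2^{-k}\frac{\deg_k(i)}{\sum_j\deg_k(j)}+\frac m2\sum_{\tau,t}\frac{1\{i\in C_{\tau,t}\}}{d\,t(t+1)|C_{\tau,t}|},\\
\tilde E_i=\omega_i\,g(Z_i),\qquad g(z)=\sum_{\nu\ge1}\frac{e^{\nu z-\nu^2/2}}{\nu(\nu+1)} .
\end{gather*}
Let $\tilde S_\alpha$ be the list $S_\alpha$ computed from the $\tilde E_i$.

\head{THEOREM 3.} (a) For all $m$, $n$, $\beta$ and $\Sigma$, the FDR of $\tilde S_\alpha$ is at most $\alpha$.

(b) There is a constant $C=C(\delta,\Delta)$ with the following property. If $\alpha$ is fixed, $s\ge2$, $n\to\infty$, $n\ge CL$ and $\sqrt n\,b\to\infty$, then the power of $\tilde S_\alpha$ tends to one uniformly over $\sM'$.

(c) Assume the conditions of Theorem 1, with $b$ fixed. Suppose also that $mn\log m=o(s^2e^{\kappa n})$ for some constant $\kappa<I_\delta$. Then $\tilde S_\alpha$ has power at least $\Phi(\zeta_m)-o(1)$ uniformly over $\sM$.

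\medskip
The extra condition in (c) holds whenever $s\ge m^{1/2+\epsilon}$. In that range, validity under every correlation matrix costs no power asymptotically.

\head{PROOF of Theorem 3.} (a) The weights are functions of $Y$, hence independent of $Z$, and $\sum_i\omega_i\le m$. Also $\E g(Z_i)=1$ for a null gene. Apply Lemma 2(a).

(b) Fix $k$ with $\Delta<r_k<\delta$. Apply Bernstein's inequality to $|Y_i|^2$, $|Y_j|^2$ and $\langle Y_i,Y_j\rangle$. It shows that $\hat\rho(i,j)$ and $\rho(i,j)$ lie on opposite sides of $r_k$ with probability at most $6e^{-c_0n}$, where $c_0=c_0(\delta,\Delta)>0$. Take $C=3/c_0$. The expected number of such pairs is at most $6m^2e^{-c_0n}\le6s^2e^{-c_0n/3}=o(s^2)$.

So with probability tending to one, $\sum_j\deg_k(j)\le2|\PP|^2$, and all but $o(s)$ non-null genes have $\deg_k(i)\ge|\PP|/4$. These genes have $\omega_i\ge2^{-k-4}m/|\PP|$. Since $\mu\to\infty$, $g(Z_i)\to\infty$ in probability for $i\in\PP$. Hence all but $o_P(s)$ non-null genes have $\tilde E_i\ge2m/(\alpha|\PP|)$. When there are at least $|\PP|/2$ such genes, they are all called.

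(c) As before we may assume that $\zeta_m$ is bounded below, so that $V\asymp n$ and $L=O(n)$. We may also assume $\kappa>0$. Take $\tau,\nu$ from Lemma 3. Let ${\cal T}$ be the set of integers $t$ with $\min(\kappa n,L-1)\le t\le L$, and let $A_t^*=A_{(\tau,0,t)}(\sqrt\delta F)$.

Uniformly in $t\in{\cal T}$, we have $\sqrt{Mme^{-t}}+M+se^{-t}=o(s)$. By (\ref{eq:null}), the excess mass of every neighborhood at such a level is its number of non-null genes plus $o(s)$. Thus, with probability tending to one, for all $t\in{\cal T}$,
\begin{equation}\label{eq:dom}
|C_{\tau,t}\cap\PP|\ge\#\{i\in\PP:x_i\in A_t^*\}-o(s),\qquad|C_{\tau,t}|\le5me^{-t}.
\end{equation}

Let $t_i$ be the largest $t\in{\cal T}$ with $i\in C_{\tau,t}$, and $t_i^*$ the largest with $x_i\in A^*_t$. Each is $-\infty$ if there is no such $t$. On the event (\ref{eq:dom}), which depends only on the residuals, $\log\omega_i\ge t_i-O(\log n)$. For $i\in\PP$ we also have $\log g(Z_i)\ge\mu^2/2+\nu\xi_i-O(\log n)$. So there is a nonrandom $u=L+o(\sqrt n)$ such that $\tilde E_i\ge mL/(\alpha s)$ whenever $t_i+\mu^2/2+\nu\xi_i\ge u$.

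Given $Y$, this last event has probability $\phi(t_i)$, where $\phi(t)=\Phi((t+\mu^2/2-u)/\nu)$ is increasing and bounded by one. The sets $A_t^*$ are nested, so (\ref{eq:dom}) and summation by parts give
\[
\sum_{i\in\PP}\phi(t_i)\ge\sum_{i\in\PP}\phi(t_i^*)-o(s).
\]
By Lemma 3 and $\kappa<I_\delta$, we have $t_i^*\ge\min(\Lambda^Y_\tau(\sqrt\delta F;Y_i),L)-1$ with probability tending to one. Also $\phi(L-1)\to1$, because $\mu^2\asymp n$. Lemma 3 now gives $\E\phi(t_i^*)\ge\Phi(\zeta_m)-o(1)$, and Lemma 2(b) completes the proof. \done

The condition $\sqrt n\,b\to\infty$ in (b) is needed by every list that satisfies (a) with $\alpha<1$. To see this, let the genes in $\PP$ have equal correlations $\delta$ and equal effects $b$. Setting $\beta=0$ changes the law by a Kullback--Leibler divergence of at most $nb^2/(2\delta)$. At $\beta=0$ the list is empty with probability at least $1-\alpha$. If $nb^2$ stays bounded, the list is therefore empty with probability bounded away from zero under the alternative as well.

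\subsection{Comparison with $U_i$}

The following bound covers any fixed $K$, including $K=1$, for which $U_i=T_i$. It also covers unrestricted neighborhoods when $s\le m^{1-\epsilon}$.

\head{PROPOSITION 1.} Let $(\beta,\Sigma)\in\sM$, with $\beta_i=b$ on $\PP$. Suppose that $L\to\infty$, $\log\log(K+2)=o(L)$, and $nb^2\le(2-\epsilon)L$ for a fixed $\epsilon>0$. Then every list $\{i:U_i\ge\hat c\}$, with any data-dependent cutoff $\hat c$, has ${\rm FDR}+{\rm FNR}\ge1-o(1)$.

\head{PROOF of Proposition 1.} Order the genes by decreasing sample correlation with gene $i$, starting with $i$. This order is independent of $Z$. For $0\le l\le\lceil\log_2K\rceil$, let $R_l$ be the average of $|\xi_j|$ over the first $\min(2^l,m)$ genes. Every neighborhood is an initial segment, so $\sqrt n\,U_i\le\mu+2\max_lR_l$. Jensen's inequality gives $\E e^{R_l^2/4}\le\sqrt2$, and hence $\max_lR_l=o_P(\sqrt L)$.

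Put $u=\sqrt{(2-\epsilon/2)L}$. Only $o_P(s)$ non-null genes have $\sqrt n\,U_i\ge u$. On the other hand $\sqrt n\,U_i\ge Z_i$, and the number of null genes with $Z_i\ge u$ is binomial with mean $se^{\epsilon L/4-o(L)}$. If $\sqrt n\,\hat c\ge u$, almost all non-null genes are missed. Otherwise almost all discoveries are false. \done

\section{Other issues}\label{sec.other}

The centers $\theta$ for which $A_w(\theta)$ contains a given gene form a ball in $\R^d$. Finding $\hat\theta_w$ thus means finding a point covered by the most balls, and exhaustive search takes $m^{O(n)}$ operations. We do not claim a polynomial-time algorithm for Theorems 1, 2 or 3(c). The proof of Theorem 3(b) uses only the degree weights at one cutoff, which take $O(m^2n)$ operations.

The restriction $n\log m=o(s)$ in Theorem 1 comes from fitting a center in $n-1$ dimensions. For fixed $b$ the critical sample size is of order $L$, so the restriction holds there once $s/\log^2m\to\infty$. If more samples are available, one can use a subset of them.

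All the results concern one-sided tests with Gaussian data and known variances. We have not found the sharp constant under (A2$'$). Nor have we decided whether the power (\ref{eq:zeta}) is compatible with FDR control under every $\Sigma$ when the extra condition in Theorem 3(c) fails.

\section*{References}
\begin{small}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Abraham, K., Castillo, I. and Roquain, E. (2024). Sharp multiple testing boundary for sparse sequences. \emph{Ann. Statist.} 52. arXiv:2109.13601.
\item Arias-Castro, E., Bubeck, S. and Lugosi, G. (2015). Detecting positive correlations in a multivariate sample. \emph{Bernoulli} 21, 209--241.
\item Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30, 207--216.
\item Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9, 323--375.
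\item Bourgon, R., Gentleman, R. and Huber, W. (2010). Independent filtering increases detection power for high-throughput experiments. \emph{Proc. Natl. Acad. Sci.} 107.
\item Butucea, C., Ndaoud, M., Stepanova, N. and Tsybakov, A. (2018). Variable selection with Hamming loss. \emph{Ann. Statist.} 46.
\item Gao, Z. and Stoev, S. (2020). Fundamental limits of exact support recovery in high dimensions. \emph{Bernoulli} 26. arXiv:1811.05124.
\item Genovese, C., Roeder, K. and Wasserman, L. (2006). False discovery control with $p$-value weighting. \emph{Biometrika} 93.
\item Ghosh, P. and Chakrabarti, A. (2026). Asymptotic Bayes optimality of sparse multiple testing procedures under one-factor dependence. arXiv:2611.13928.
\item Hajek, B., Wu, Y. and Xu, J. (2017). Information limits for recovering a hidden community. \emph{IEEE Trans. Inform. Theory} 63. arXiv:1509.07859.
\item Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. \emph{Ann. Statist.} 38.
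\item Ignatiadis, N., Wang, R. and Ramdas, A. (2024). Asymptotic and compound e-values: multiple testing and empirical Bayes. arXiv:2409.19812.
\item Kotekal, S. and Gao, C. (2021). Minimax rates for sparse signal detection under correlation. arXiv:2110.12966.
\item M\"uller, D. W. and Sawitzki, G. (1991). Excess mass estimates and tests for multimodality. \emph{J. Amer. Statist. Assoc.} 86.
\item Tibshirani, R. and Wasserman, L. (2006). Correlation-sharing for detection of differential gene expression. arXiv:math/0608061.
\item Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. \emph{J. R. Stat. Soc. B} 84.
\item Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. \emph{Proc. Natl. Acad. Sci.} 117.
\item Zuber, V. and Strimmer, K. (2009). Gene ranking and biomarker discovery under correlation. \emph{Bioinformatics} 25. arXiv:0902.0751.
\end{list}
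\end{small}
\end{document}
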